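\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\DR}{D^{\gamma}_{\mathrm{R},r}}
\newcommand{\dld}{d^{2r-1}_{\mathrm{logdet}}}

\title{Optimal sample complexities for regularized Kullback-Leibler and
R\'enyi divergences in RKHS and Gaussian process settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the sample complexities of the
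regularized Kullback-Leibler (KL) and R\'enyi divergences between
(i) Gaussian measures on a reproducing kernel Hilbert space (RKHS) and
(ii) Gaussian processes. Let $L\ge1$ be the ratio of the kernel bound to the
regularization parameter. For the KL divergence, the dimension-independent
bounds of Minh (2022) require of the order of $L^{12}$ observations in the RKHS
setting, and $L^6$ sample points and $L^{12}$ sample paths for centered
Gaussian processes. We reduce these to $L^3$, $L^3$, and $L^2$, each multiplied
by $\eps^{-2}\log(1/\delta)$ for accuracy $\eps$ and confidence $1-\delta$, and
we prove that no estimator does better. The upper and lower bounds match
uniformly over all orders $0\le r\le1$. For Gaussian processes they also match
in the size of the means and in the effective dimension. The optimal number of
sample paths is attained by a bias-corrected estimator.
\end{abstract}

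\section{Introduction}

Two Gaussian measures on an infinite-dimensional Hilbert space are either
equivalent or mutually singular, and in the second case their KL and R\'enyi
divergences are infinite. Adding $\gamma I$ to both covariance operators gives
regularized divergences, which are always finite and which tend to the exact
ones as $\gamma\to0$ when the measures are equivalent \cite{Minh17,Minh21}.
Minh \cite{Minh22} proved that they can be estimated at the rate $m^{-1/2}$ from
$m$ observations, whatever the dimension. The constants in those bounds are high
powers of $1/\gamma$. Since small $\gamma$ is the case of interest, the amount
of data actually needed was left undetermined.

{\bf RKHS setting}. A kernel maps a probability measure to a Gaussian measure on
its RKHS. The regularized KL divergence between such embeddings underlies the
two-sample test of Santoro and Panaretos \cite{SP25}, in which $\gamma$
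decreases with the sample size.

{\bf Gaussian process setting}. Here two processes are compared through their
marginals at $m$ random points. The marginals are either known or estimated from
$N$ sample paths. Cinquin and Bamler \cite{CB24} use the first version for
function-space variational inference, with the bound of \cite{Minh22} as their
guarantee.

{\bf Contributions of current work}. Let $\kappa^2$ bound the kernels, let $B$
bound the difference of the mean functions, and put $L=\kappa^2/\gamma\ge1$ and
$M=B^2/\gamma$. Table \ref{tab} compares our results with those of
\cite{Minh22}, which to our knowledge are the best previous bounds in this
generality.
\begin{enumerate}
\item In the RKHS setting, we find the optimal sample complexity and show that
the empirical divergence attains it (Theorems \ref{thm:rkhs} and
\ref{thm:rkhs-lower}).
\item For Gaussian processes, we identify one explicit quantity $V$ such that
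$m\asymp LV\eps^{-2}\log\frac1\delta$ points and
$N\asymp V\eps^{-2}\log\frac1\delta$ paths are necessary and sufficient
(Theorems \ref{thm:gp}, \ref{thm:paths}, and \ref{thm:gp-lower}). It describes
the whole transition from R\'enyi to KL. A small effective dimension helps for
the former and does not help for the latter.
\item We give a sharp form of the Hilbert-Schmidt continuity theorem on which
\cite{Minh22} is built (Proposition \ref{prop:cont}).
\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
Quantity & Order & Sufficient by \cite{Minh22} & Necessary and sufficient\\
\hline
RKHS observations & $0\le r\le1$ & $L^{12}$ & $L^3$\\
Sample points & KL & $L^6+L^4M^2$ & $L^3+LM^2$\\
 & fixed $0<r<1$ & $L^4+L^4M^2$ & $L\min\{L,\neff\}+LM^2$\\
Sample paths & KL & $L^{12}$ (centered) & $L^2+M^2$\\
 & fixed $0<r<1$ & not stated explicitly & $\min\{L,\neff\}+M^2$\\
\hline
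\end{tabular}
\caption{Sample complexities, omitting the factor $\eps^{-2}\log\frac1\delta$.
For sample paths the factor in \cite{Minh22} is $\eps^{-2}\delta^{-8}$. The
optional bound $\neff$ on the effective dimension may be taken infinite.}
\label{tab}
\end{table}

{\bf Other prior and related work}. Fanuel and Bardenet \cite{FB21} approximate
a single Fredholm determinant by Gram determinants. Chazal, Korba, and Bach
\cite{CKB24} estimate a different kernel divergence, of von Neumann type. For
Gaussian data, Cai, Liang, and Zhou \cite{CLZ15} treat the unregularized
log-determinant, and Couillet et al.\ \cite{CTZM19} give consistent estimators
of unregularized divergences when the dimension is proportional to the sample
size. Koltchinskii \cite{Kol24} obtains optimal rates for smooth trace
functionals of one covariance operator of bounded norm and effective rank at
most $N^a$, $a<1$. This applies to the three determinants in a R\'enyi
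divergence of fixed order. It does not cover the KL divergence, operators of
large norm relative to $\gamma$, or $N$ proportional to the effective dimension.

Several of our tools are borrowed. Weighting empirical covariance errors by a
resolvent is standard in kernel regression \cite{CDV07}. The correction of the
resolvent in Section \ref{sec:paths} is in the tradition of Girko's
G-estimators \cite{Girko}. Romanov, Zhang, and Pilanci \cite{RZP24} analyze a
data-driven rescaling of this kind for Hessian sketching. We study it by
Gaussian integration by parts and the Poincar\'e inequality, a standard method
in random matrix theory \cite{PS11}.

\section{Regularized divergences on Hilbert space}

Let $\Hc$ be a separable real Hilbert space, let $\mu_1,\mu_2\in\Hc$, and let
$C_1,C_2$ be positive trace class operators. For $0\le s\le1$ put
\begin{equation}\label{eq:notation}
u=\frac{\mu_1-\mu_2}{\sqrt\gamma},\quad
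A_s=\frac{(1-s)C_1+sC_2}{\gamma},\quad
\Sigma_s=I+A_s,\quad R_s=\Sigma_s^{-1},\quad g(s)=\log\det\Sigma_s,
\end{equation}
where $\det$ is the Fredholm determinant. The regularized R\'enyi divergence of
order $r$ \cite{Minh21,Minh22} is
\begin{equation}\label{eq:def}
\begin{gathered}
\DR[\Nc(\mu_1,C_1)\|\Nc(\mu_2,C_2)]=\tfrac12(q+d),\\
q=\la u,R_ru\ra,\qquad d=\frac{g(r)-(1-r)g(0)-rg(1)}{r(1-r)}.
\end{gathered}
\end{equation}
Here $d=\dld[C_1+\gamma I,C_2+\gamma I]$ is the Alpha Log-Det divergence. At
$r=0,1$ it is defined by continuity, and $r=1$ gives the regularized KL
divergence. Exchanging the two measures replaces $r$ by $1-r$.

Throughout, $0\le r\le1$, $0<\gamma\le\kappa^2$, $0<\delta\le1/8$, and
\[
L=\frac{\kappa^2}{\gamma},\qquad
\omega_s=\min\Big\{L,\frac1{s(1-s)}\Big\},\qquad \omega=\omega_r,\qquad
t=\log\frac1\delta,\qquad \tau=\frac{Lt}{m},
\]
with $1/0=\infty$. The letters $c,C$ without subscripts denote positive absolute
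constants, which may change from line to line. An estimator, possibly
randomized, is \emph{$(\eps,\delta)$-accurate} on a class of models if, for
every model in the class, its error is at most $\eps$ with probability at least
$1-\delta$.

We use two known concentration inequalities.

\begin{proposition}[\cite{Pinelis,SZ07}]\label{prop:pinelis}
Let $\xi,\xi_1,\dots,\xi_m$ be i.i.d.\ in a separable Hilbert space, with
$\|\xi\|\le b$. For $x>0$, with probability at least $1-2e^{-x}$,
$\|\frac1m\sum_j\xi_j-\E\xi\|\le 2bx/m+\sqrt{2x\E\|\xi\|^2/m}$.
\end{proposition}

\begin{proposition}[Self-bounding functions \cite{MR06,BLM09}]\label{prop:self}
Let $Z\ge0$ be a function of independent variables $x_1,\dots,x_m$, and let
$Z^{(j)}$ be a function of all of them except $x_j$. Suppose that
$0\le Z-Z^{(j)}\le b$ and $\sum_j(Z-Z^{(j)})\le aZ$, where $a\ge1$. For $x>0$,
with probability at least $1-2e^{-x}$,
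$|Z-\E Z|\le\sqrt{2abx\,\E Z}+2abx$.
\end{proposition}

\section{Continuity in the Hilbert-Schmidt norm}

\begin{proposition}\label{prop:cont}
For positive trace class operators $C_1,C_2,C_1',C_2'$ and every $\gamma>0$,
\begin{multline*}
\big|\dld[C_1'+\gamma I,C_2'+\gamma I]-\dld[C_1+\gamma I,C_2+\gamma I]\big|\\
\le\frac{1}{2\gamma^2}\big(\|C_1-C_2\|_\HS+\|C_1'-C_2'\|_\HS\big)
\big(\|C_1-C_1'\|_\HS+\|C_2-C_2'\|_\HS\big).
\end{multline*}
The factor $1/(2\gamma^2)$ cannot be reduced.
\end{proposition}

The corresponding constant in \cite{Minh22} grows like $\gamma^{-6}$. Even the
sharp version yields only the error $L^2/\sqrt m$ in the RKHS setting. The
optimal bounds below need a finer, probabilistic argument.

\section{Regularized Kullback-Leibler and R\'enyi divergences in RKHS}

We make the same assumptions as \cite{Minh22}.

{\bf (A)} $\mathcal X$ is a complete separable metric space, $K$ is a continuous
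positive definite kernel on it with $K(x,x)\le\kappa^2$, and $\rho_1,\rho_2$ are
Borel probability measures on $\mathcal X$.

Let $\mu_i$ and $C_i$ be the mean and the covariance operator of
$K_x=K(x,\cdot)\in\Hc_K$ for $x\sim\rho_i$. Let $\hat\mu_i$ and $\hat C_i$ be
the same quantities for the empirical measure of $m_i$ independent observations
from $\rho_i$. Put $m=\min\{m_1,m_2\}$ and
\[
D=\DR[\Nc(\mu_1,C_1)\|\Nc(\mu_2,C_2)],\qquad
\hat D=\DR[\Nc(\hat\mu_1,\hat C_1)\|\Nc(\hat\mu_2,\hat C_2)].
\]
Formulas for $\hat D$ in terms of Gram matrices are given in \cite{Minh22}.

\begin{theorem}[\textbf{Estimation in RKHS}]\label{thm:rkhs}
Under (A), with probability at least $1-\delta$,
\[
|\hat D-D|\le C\big[(D+\sqrt D)\sqrt\tau+L\tau\big].
\]
In particular, for $0<\eps\le L$, $\hat D$ is $(\eps,\delta)$-accurate when
$m\ge CL^3t/\eps^2$.
\end{theorem}

When $\rho_1=\rho_2$ this gives the faster rate $\hat D\le CL^2t/m$. The next
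result shows that the worst case already occurs for any fixed Gaussian or
Laplacian kernel on $\mathbb R^n$.

\begin{theorem}[\textbf{Optimality in RKHS}]\label{thm:rkhs-lower}
Let $K$ satisfy (A), with $\|K_x-K_y\|\ge\kappa$ for some $x,y\in\mathcal X$.
Let $m_1=m_2=m$ and $0<\eps\le cL$. If an estimator of $D$ is
$(\eps,\delta)$-accurate for all $\rho_1,\rho_2$, then $m\ge cL^3t/\eps^2$.
\end{theorem}

\section{Regularized divergences between Gaussian processes}

We assume the following.
\begin{itemize}
\item[\bf(B1)] $T$ is a $\sigma$-compact metric space and $\nu$ is a Borel
probability measure on $T$ with full support.
\item[\bf(B2)] $\xi^i\sim\mathrm{GP}(\mu^i,K^i)$, $i=1,2$, where $K^i$ is
continuous, $K^i(x,x)\le\kappa^2$, $\mu^i\in\mathcal L^2(T,\nu)$, and
$|\mu^1(x)-\mu^2(x)|\le B$ for all $x$.
\item[\bf(B3)] The integral operators $C_{K^i}$ on $\mathcal L^2(T,\nu)$ satisfy
$\tr[C_{K^i}(C_{K^i}+\gamma I)^{-1}]\le\neff$, where $2\le\neff\le\infty$.
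\end{itemize}
With $\neff=\infty$, Assumption B3 is void, so the setting of \cite{Minh22} is
included. The target is $D=\DR[\Nc(\mu^1,C_{K^1})\|\Nc(\mu^2,C_{K^2})]$. Its
sample complexities are governed by
\begin{equation}\label{eq:V}
V=\omega\min\{L,\omega\neff\}+M^2,\qquad M=B^2/\gamma.
\end{equation}
For the KL divergence, $\omega=L$ and $V=L^2+M^2$.

\subsection{Estimation from finite covariance matrices}

Let $\X=(x_j)_{j=1}^m$ be i.i.d.\ with law $\nu$. Write $f[\X]=(f(x_j))_j$ and
$K[\X]=(K(x_j,x_k))_{j,k}$. The estimator of \cite{Minh22} is
\[
\hat D=\DR\Big[\Nc\Big(\frac{\mu^1[\X]}{\sqrt m},\frac{K^1[\X]}m\Big)\Big\|
\Nc\Big(\frac{\mu^2[\X]}{\sqrt m},\frac{K^2[\X]}m\Big)\Big].
\]

\begin{theorem}[\textbf{Estimation from finite covariance matrices}]\label{thm:gp}
Assume B1--B3. With probability at least $1-\delta$,
\begin{equation}\label{eq:gp1}
|\hat D-D|\le C\big[\sqrt{(\omega+M)D\tau}+(L+M)\tau\big].
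\end{equation}
If $\tau\le1$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:gp2}
|\hat D-D|\le C\big[\sqrt{V\tau}+V\tau\big].
\end{equation}
In particular, for $0<\eps\le1$, $\hat D$ is $(\eps,\delta)$-accurate when
$m\ge CLVt/\eps^2$.
\end{theorem}

The main observation in the proof is that both terms of the empirical divergence
are self-bounding functions of the sample points, uniformly in $r$.

\subsection{Estimation from finite samples}\label{sec:paths}

Suppose now that we observe only $N$ independent paths of each process at the
points $\X$. Divide the observed vectors by $\sqrt{m\gamma}$. Given $\X$, they
are Gaussian with covariances $A_0=K^1[\X]/(m\gamma)$ and
$A_1=K^2[\X]/(m\gamma)$. Differences of disjoint pairs, divided by $\sqrt2$,
give independent draws $z_{ij}\sim\Nc(0,A_i)$, $i=0,1$. Then
$z_j(s)=\sqrt{1-s}\,z_{0j}+\sqrt s\,z_{1j}$ has law $\Nc(0,A_s)$.

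{\bf Corrected resolvent}. Given $2n$ draws from each of $\Nc(0,A_0)$ and
$\Nc(0,A_1)$, define
\[
S_s=\frac1n\sum_{j=1}^nz_j(s)z_j(s)^T,\quad Q_s(\theta)=(I+\theta S_s)^{-1},\quad
a_s(\theta)=\theta\Big(1-\frac{\tr(I-Q_s(\theta))}n\Big).
\]
Let $\tilde\theta_s$ minimize $|a_s(\theta)-1|$ over $[1,2]$. The function $a_s$
is strictly increasing, so $\tilde\theta_s$ can be found by bisection. We
estimate $R_s$ and $g'(s)$ by
\begin{equation}\label{eq:slope}
\tilde Q_s=Q_s(\tilde\theta_s),\qquad
\tilde\varphi(s)=\tr(\tilde Q_s\tilde\Delta),\quad\text{where }
\tilde\Delta=\frac1n\sum_{j=n+1}^{2n}(z_{1j}z_{1j}^T-z_{0j}z_{0j}^T).
\end{equation}

\medskip\noindent{\bf Algorithm 1}. Take $n=\lceil CV/\eps^2\rceil$. Every
sample below is formed from fresh paths.
\begin{enumerate}
\item Let $\tilde u$ be the difference of the sample means of $n$ rescaled paths
of each process. Compute $\tilde Q_r$ and set
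$\tilde q=\tilde u^T\tilde Q_r\tilde u$.
\item If $\omega\neff\ge L$, set
$\tilde d=\int_0^1[\tilde\varphi(rx)-\tilde\varphi(r+(1-r)x)]\,dx$.
\item If $\omega\neff<L$, do the following for each $s\in\{0,r,1\}$. Let $S'$ be
the empirical second moment matrix of $n$ draws from $\Nc(0,A_s)$. Compute
$\tilde\varphi$ for the pair $(S',A_s)$ in place of $(A_0,A_1)$, simulating the
draws from $\Nc(0,S')$. Put
$\tilde g(s)=\log\det(I+S')+\int_0^1\tilde\varphi(x)\,dx$. Then define $\tilde d$
from $\tilde g$ as in \eqref{eq:def}.
\item Return the median of $\lceil8\log(2/\delta)\rceil$ independent repetitions
of $(\tilde q+\tilde d)/2$, all at the same $\X$.
\end{enumerate}

\begin{theorem}[\textbf{Estimation from finite samples}]\label{thm:paths}
Assume B1--B3 and $0<\eps\le1$. If $m\ge CLVt/\eps^2$, then Algorithm 1 is
$(\eps,\delta)$-accurate for $D$. It uses at most $CVt/\eps^2$ paths of each
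process.
\end{theorem}

\subsection{Optimality}

\begin{theorem}[\textbf{Optimality for Gaussian processes}]\label{thm:gp-lower}
Fix $\kappa,B,\neff,\gamma,r$ and $0<\eps\le c$. Consider estimators of $D$ that
are $(\eps,\delta)$-accurate for all models satisfying B1--B3. They may depend
on $T$, $\nu$, and $\X$.
\begin{enumerate}
\item An estimator based on $(\mu^i[\X],K^i[\X])_{i=1,2}$, or on any number of
paths observed at $\X$, requires $m\ge cLVt/\eps^2$.
\item An estimator based on $N$ paths of each process requires
$N\ge cVt/\eps^2$, even if the paths are observed on all of $T$.
\end{enumerate}
\end{theorem}

\section{Conclusion and future work}

The sample complexities of the three estimation problems in \cite{Minh22} are
now known up to absolute constants, for $\gamma\le\kappa^2$ and all accuracies
below an absolute constant. We have not optimized the constants. Our results
concern the regularized divergences. Rates for the exact divergences would also
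require a bound on the regularization error, which we leave to future work.

\appendix
\section{Proofs of main results}

Dividing kernels by $\gamma$ and means by $\sqrt\gamma$, we assume $\gamma=1$
and $\kappa^2=L$. In addition to \eqref{eq:notation}, write
\[
\Delta=A_1-A_0,\quad W=A_0+A_1,\quad J(s)=\tr(R_s\Delta R_s\Delta),\quad
p_0(s)=1-s,\quad p_1(s)=s.
\]
The subscript $i\in\{0,1\}$ now labels the two measures. We have
$g'(s)=\tr(R_s\Delta)$ and $g''=-J$. Since $p_i(s)\Sigma_i\le\Sigma_s$, we also
have $p_i(s)R_s\le R_i$. Empirical quantities carry hats.

\subsection{Preliminaries and proof of continuity}

Let $\pi^-$ and $\pi^+$ be the uniform probability measures on $[0,r]$ and
$[r,1]$, with a point mass for a degenerate interval. Put $\pi=\pi^-+\pi^+$ and
$\Gamma\varphi=\int\varphi\,d(\pi^--\pi^+)$. Let $w(s)=s/r$ for $s<r$ and
$w(s)=(1-s)/(1-r)$ for $s>r$. For $h\in C^2[0,1]$, integration gives
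\begin{equation}\label{eq:Gamma}
\Gamma h'=-\int_0^1wh''\,ds,\qquad
\Gamma h'=\frac{h(r)-(1-r)h(0)-rh(1)}{r(1-r)}\quad\text{if }0<r<1.
\end{equation}
Hence $d=\Gamma g'=\int_0^1wJ\,ds$ for every $r\in[0,1]$.

\begin{lemma}\label{lem:calc}
\begin{enumerate}
\item[(a)] If $\tr A_0,\tr A_1\le L$, then $0\le d\le2L$ and
$A_i\le\omega_s\Sigma_s$. Also $\int\sqrt{\omega_s}\,d\pi(s)\le4\sqrt\omega$.
\item[(b)] $\sqrt{J(r)}\le2d+\sqrt{8d}$.
\item[(c)] Let $E_0,E_1$ be self-adjoint and trace class, and let
$E_s=(1-s)E_0+sE_1$. The derivative of $d$ with respect to $(A_0,A_1)$ in the
direction $(E_0,E_1)$ is
\[
\Gamma\big[\tfrac{d}{ds}\tr(R_sE_s)\big]=\tr(G_0E_0)+\tr(G_1E_1),\qquad
G_0=-R_r\Delta R_0,\quad G_1=R_r\Delta R_1.
\]
Moreover
$\|G_i\|^2_\HS\le\|G_i\Sigma_i^{1/2}\|_\HS^2\le J(r)\le\|\Delta\|_\HS^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $J\ge0$ and $|g'|\le L$. Next, $A_i\le LI$ and
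$p_i(s)A_i\le\Sigma_s$. Finally, $\omega_s\le L$ and
$\frac1r\int_0^r(s(1-s))^{-1/2}ds\le2(r(1-r))^{-1/2}$, and symmetrically on
$[r,1]$.

(b) Put $j=\sqrt{J(r)}\ge\|R_r^{1/2}\Delta R_r^{1/2}\|$. Then
$\Sigma_s\le(1+|s-r|j)\Sigma_r$, so $J(s)\ge j^2/(1+|s-r|j)^2$. Since $w\ge1/2$
on an interval of length $1/4$ with endpoint $r$,
\[
d\ge\frac12\int_0^{1/4}\frac{j^2\,dx}{(1+xj)^2}=\frac{j^2}{8+2j}.
\]
Solving this quadratic inequality gives the claim.

(c) The derivative of $g(s)$ is $\tr(R_sE_s)$. For $0<r<1$, \eqref{eq:Gamma}
gives the formula with $G_0=(R_r-R_0)/r$ and $G_1=(R_r-R_1)/(1-r)$. These
operators are self-adjoint, and they equal the stated ones by the resolvent
identity. The endpoints follow by continuity. Finally, $\Sigma_i\ge I$ and
$\|\Sigma_i^{1/2}G_i\Sigma_i^{1/2}\|_\HS^2=\tr((G_i\Sigma_i)^2)=J(r)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:cont}}]
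Integrate Lemma \ref{lem:calc}(c) along the segment joining the two pairs. At
position $x\in[0,1]$ on it,
$\|G_i\|_\HS\le(1-x)\|C_1-C_2\|_\HS+x\|C_1'-C_2'\|_\HS$. This proves the bound.
For sharpness, take $C_1=C_2=C_2'=0$ and let $C_1'$ have rank one and norm
tending to $0$. Since $\int w=1/2$, the ratio of the two sides tends to $1$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $z,z_1,\dots,z_{m'}$ be i.i.d.\ in $\Hc$ with $\|z\|^2\le4L$, where
$m'\ge m$ and $\tau\le1$. Put $A=\E z\otimes z$ and
$F=\frac1{m'}\sum_jz_j\otimes z_j-A$. Let $U$ be a fixed bounded operator from
$\Hc$ to a separable Hilbert space $\Hc'$, and let
$\sigma^2\ge\max\{\|U\|^2,\tr(UAU^*)\}$. Then $\|UF\|_\HS\le C\sigma\sqrt\tau$
with probability at least $1-\delta/100$. If $\Hc'=\Hc$, the same holds for
$|\tr(UF)|$. When finite, $\sigma=\|U(I+A)^{1/2}\|_\HS$ is admissible.
\end{lemma}

\begin{proof}
Both $\xi=(Uz)\otimes z$ and $\xi=\la z,Uz\ra$ satisfy $\|\xi\|\le4L\sigma$ and
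$\E\|\xi\|^2\le4L\sigma^2$. Apply Proposition \ref{prop:pinelis} with
$x=\log(200/\delta)\le4t$.
\end{proof}

\subsection{Proof of the upper bound in the RKHS setting}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:rkhs}}]
Here $\tr A_i\le L$ and $\|u\|^2\le4L$, and likewise for the empirical
quantities. Thus $0\le D,\hat D\le3L$, and we may assume $\tau\le1$.

For the $i$th measure let $z=K_x-\E K_x$, so that $\|z\|^2\le4L$, and let
$\bar z_i$ be its sample mean. Then
$E_i:=\hat A_i-A_i=F_i-\bar z_i\otimes\bar z_i$, with $F_i$ as in Lemma
\ref{lem:conc}. By Proposition \ref{prop:pinelis}, $\|\bar z_i\|\le C\sqrt\tau$
with probability at least $1-\delta/100$. On this event the conclusions of Lemma
\ref{lem:conc} pass from $F_i$ to $E_i$.

Put $y=R_ru$. For each $i$ we use four choices of $U$.
\begin{itemize}
\item $U=I$, with $\sigma^2=L$.
\item $U=G_i$, with $\sigma^2=J(r)$.
\item $U=p_i(r)\la y,\cdot\ra$, with $\sigma^2=q$, because
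$p_i(r)^2\la y,\Sigma_iy\ra\le\la y,\Sigma_ry\ra=q$.
\item $U:\Hc\to\mathcal L^2(\pi;\Hc)$, $(Uz)(s)=p_i(s)W^{1/2}R_sz$, with
$\sigma^2=4L$, because
$\int p_i(s)^2\tr(WR_s\Sigma_iR_s)\,d\pi\le\int\tr(WR_s)\,d\pi\le4L$.
\end{itemize}
Hence, with probability at least $1-\delta$,
\begin{equation}\label{eq:events}
\begin{gathered}
\|\hat u-u\|^2\le C\tau,\qquad \|E_i\|_\HS^2\le CL\tau,\qquad
|\tr(G_iE_i)|^2\le CJ(r)\tau,\\
\|E_ry\|^2\le Cq\tau,\qquad
\int\|W^{1/2}R_sE_s\|_\HS^2\,d\pi(s)\le CL\tau.
\end{gathered}
\end{equation}

\emph{The Log-Det term}. From
$\hat R_s-R_s=-\hat R_sE_sR_s=-R_sE_sR_s+R_sE_s\hat R_sE_sR_s$ we obtain
\[
\hat g'(s)-g'(s)=\tfrac d{ds}\tr(R_sE_s)+\tr(R_sE_s\hat R_sE_sR_s\Delta)
-\tr(\hat R_sE_sR_s(E_1-E_0)).
\]
Since $-W\le\Delta\le W$ and $0\le\hat R_s\le I$, the second term has modulus at
most $\|W^{1/2}R_sE_s\|_\HS^2$. The third has modulus at most
$\|E_s\|_\HS\|E_1-E_0\|_\HS$. Applying $\Gamma$ and using \eqref{eq:events} and
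Lemma \ref{lem:calc}(b,c) gives
\[
|\hat d-d|\le C\big[\sqrt{J(r)\tau}+L\tau\big]
\le C\big[(d+\sqrt d)\sqrt\tau+L\tau\big].
\]

\emph{The mean term}. The same identity gives
$q':=\la u,\hat R_ru\ra=q-\la y,E_ry\ra+\la E_ry,\hat R_rE_ry\ra$. As
$\|y\|^2\le q$, we get $|q'-q|\le Cq\sqrt\tau$. Also
$|\sqrt{\hat q}-\sqrt{q'}|\le\|\hat u-u\|$. Therefore
$|\hat q-q|\le C[(q+\sqrt q)\sqrt\tau+\tau]$.

Since $d,q\le2D$, the first claim follows. The second follows from $D\le3L$.
\end{proof}

\subsection{Proofs for estimation from finite covariance matrices}

Put $\eta=L/m$. The bias is controlled by the two variational formulas for a
ridge regression.

\begin{lemma}\label{lem:bias}
Let $K$ be a continuous positive definite kernel on $T$ with $K(x,x)\le L$, and
let $f\in\mathcal L^2(T,\nu)$. Put $q_f=\la f,(I+C_K)^{-1}f\ra$ and
$\hat q_f=\frac1mf[\X]^T(I+K[\X]/m)^{-1}f[\X]$. Then
\[
q_f/(1+\eta)\le\E\hat q_f\le q_f.
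\]
\end{lemma}

\begin{proof}
Let $e=(I+C_K)^{-1}f$ and $h=\int K_xe(x)\,d\nu(x)\in\Hc_K$. Then $f-h=e$ almost
everywhere, $\|h\|_{\Hc_K}^2=\la e,C_Ke\ra$, and $q_f=\|e\|^2+\la e,C_Ke\ra$. In
the identity
\[
\hat q_f=\min_{h'\in\Hc_K}\Big\{\frac1m\sum_j(f(x_j)-h'(x_j))^2
+\|h'\|_{\Hc_K}^2\Big\},
\]
choose $h'=h$ and take expectations. This gives the upper bound. For every real
$\lambda$,
\[
\hat q_f\ge\frac{2\lambda}me[\X]^Tf[\X]
-\frac{\lambda^2}me[\X]^T(I+K[\X]/m)e[\X].
\]
The expectation of the right side is
\[
2\lambda q_f-\lambda^2\Big(\|e\|^2+\frac{m-1}m\la e,C_Ke\ra
+\frac1m\int K(x,x)e(x)^2d\nu(x)\Big)\ge(2\lambda-\lambda^2(1+\eta))q_f.
\]
Take $\lambda=1/(1+\eta)$.
\end{proof}

\begin{lemma}\label{lem:self}
Let $\eta\le1$. Let $A_0,A_1$ be positive semidefinite $m\times m$ matrices with
diagonal entries at most $\eta$, and let $u_j^2\le M/m$ for all $j$. Let
$d^{(j)}$ and $q^{(j)}$ be the values of $d$ and $q$ after deleting the $j$th
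coordinate. Then
\[
0\le d-d^{(j)}\le8\omega\eta,\quad \sum_j(d-d^{(j)})\le4d,\qquad
0\le q-q^{(j)}\le4M\eta,\quad \sum_j(q-q^{(j)})\le2q.
\]
\end{lemma}

\begin{proof}
Write $R=R_s$. By Cramer's rule, deleting coordinate $j$ decreases $g(s)$ by
\[
h_j(s)=-\log R_{jj}=\log\min\{v^T\Sigma_sv:v_j=1\}.
\]
Thus $d-d^{(j)}=\Gamma h_j'$, and $h_j$ is concave. The minimizer is
$v=Re_j/R_{jj}$, where $e_j$ is the $j$th basis vector. Comparison with $e_j$
gives $1\le\|v\|^2\le1/R_{jj}\le1+\eta$. Consequently $0\le h_j\le\eta$,
$\frac12\le R_{jj}\le1$, and $\|v-e_j\|^2\le\eta$. Since $\|A_i\|\le L$ and
$\|u\|^2\le M$,
\[
v^TA_iv\le(\sqrt\eta+\sqrt{L\eta})^2\le4L\eta,\qquad
(v^Tu)^2\le(\sqrt{M/m}+\sqrt{M\eta})^2\le4M\eta.
\]

By \eqref{eq:Gamma}, $0\le\Gamma h_j'\le\eta/(r(1-r))$. Also
$|h_j'|=R_{jj}|v^T\Delta v|\le4L\eta$, so $\Gamma h_j'\le8L\eta$. This proves the
first claim. Next, $-h_j''\le R_{jj}''/R_{jj}\le4(R\Delta R\Delta R)_{jj}$. Since
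$R\le I$, summation gives $-\sum_jh_j''\le4J$. Integrating against $w$ proves the
second claim.

Finally, take $s=r$. Block inversion gives
$q-q^{(j)}=(Ru)_j^2/R_{jj}=R_{jj}(v^Tu)^2\le4M\eta$. The sum over $j$ is at most
$2\|Ru\|^2\le2q$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:gp}}]
We have $d,\hat d\in[0,2L]$ and $q,\hat q\in[0,M]$, so we may assume $\eta\le1$.
Let $K^{(s)}=(1-s)K^1+sK^2$.

\emph{Step 1: bias}. Lemma \ref{lem:bias} for $K^{(r)}$ gives
$0\le q-\E\hat q\le M\eta$. Let $(f_k)$ be an orthonormal basis of the separable
space $\Hc_{K^1}$. Then $K^1(x,y)=\sum_kf_k(x)f_k(y)$. With the kernel $K^{(s)}$
in Lemma \ref{lem:bias}, it follows that $\tr(R_sA_0)=\sum_kq_{f_k}\le L$ and
$\tr(\hat R_s\hat A_0)=\sum_k\hat q_{f_k}$. Hence
$0\le\tr(R_sA_0)-\E\tr(\hat R_s\hat A_0)\le L\eta$, and the same holds for $A_1$.
Therefore $|g'(s)-\E\hat g'(s)|\le L\eta$ and $|d-\E\hat d|\le2L\eta$.

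\emph{Step 2: fluctuations}. The quantities $\hat d^{(j)}$ and $\hat q^{(j)}$ do
not depend on $x_j$. By Lemma \ref{lem:self}, Proposition \ref{prop:self}, Step
1, and $\omega\le L$, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:two}
|\hat d-d|\le C[\sqrt{\omega d\tau}+L\tau],\qquad
|\hat q-q|\le C[\sqrt{Mq\tau}+M\tau].
\end{equation}
This proves \eqref{eq:gp1}. Since $Mq\le V$ and $M\le V$, the second bound always
has the form \eqref{eq:gp2}. So does the first if $\omega\neff\ge L$, because
then $\omega d\le2V$ and $L\le V$.

\emph{Step 3: the case $\omega\neff<L$, $\tau\le1$}. Here $\omega=1/(r(1-r))$.
For every $s$,
\begin{equation}\label{eq:mix}
\tr(R_sA_s)=\sum_ip_i(s)\tr(R_sA_i)\le\sum_i\tr(R_iA_i)\le2\neff.
\end{equation}
Fix $s\in\{0,r,1\}$ and apply Lemma \ref{lem:conc} to
$z=K^{(s)}(x,\cdot)\in\Hc_{K^{(s)}}$, $x\sim\nu$. The operators $A$ and $A+F$
have the same nonzero eigenvalues as $A_s$ and $\hat A_s$, respectively. Put
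$R=(I+A)^{-1}$ and $\hat R=(I+A+F)^{-1}$. By concavity of $\log\det$,
\[
\tr(\hat RF)\le\hat g(s)-g(s)\le\tr(RF).
\]
The two bounds differ by $\tr(RF\hat RF)\le\|R^{1/2}F\|_\HS^2$. Lemma
\ref{lem:conc} with $U=R$ and $U=R^{1/2}$, and $\sigma^2=2\neff$, gives
$|\hat g(s)-g(s)|\le C[\sqrt{\neff\tau}+\neff\tau]$. With probability at least
$1-\delta/2$ this holds for all three values of $s$. By \eqref{eq:def} and
$\omega^2\neff\le V$, we then have $|\hat d-d|\le C[\sqrt{V\tau}+V\tau]$. This
completes the proof of \eqref{eq:gp2}.
\end{proof}

In the notation of Step 3, the resolvent expansion also gives
$\tr(R-\hat R)\le\tr(R^2F)$. Taking $U=R^2$ shows that, for $\tau\le1$ and each
$i\in\{0,1\}$, with probability at least $1-\delta/100$,
\begin{equation}\label{eq:effdim}
\tr(\hat R_i\hat A_i)\le\neff+C\sqrt{\neff\tau}.
\end{equation}

\subsection{Proofs for estimation from finite samples}

Let $S$ be the empirical second moment matrix of $n\ge30$ independent draws from
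$\Nc(0,A)$. We need two standard facts:
\begin{equation}\label{eq:wishart}
\E\|S\|^3\le C\ \text{ if }\|A\|\le1,\ \tr A\le n;\qquad
\E\|S^{-1}\|^3\le C\ \text{ if }A=I_k,\ k\le n/2.
\end{equation}
Indeed, let $G$ be a $k\times n$ standard Gaussian matrix. The first fact follows
from $\E\|A^{1/2}G\|\le\sqrt{n\|A\|}+\sqrt{\tr A}$ and Gaussian concentration.
The second follows from
$\Pr\{\|G^\dagger\|\ge e\sqrt n\,x/(n-k+1)\}\le x^{-(n-k)}$ for $x\ge1$. See
\cite[Section 10.1]{HMT11}.

\begin{lemma}\label{lem:resolvent}
Let $\Sigma=I+A$, $R=\Sigma^{-1}$, and $\tr(RA)\le\beta$, where
$1\le\beta\le n/30$. Define $Q(\theta)$, $a(\theta)$, $\tilde\theta$, and
$\tilde Q$ from $S=\frac1n\sum_jz_jz_j^T$ as in Section \ref{sec:paths}. Put
$\Lambda=\|\Sigma^{1/2}Q(1)\Sigma^{1/2}\|$. Then $\E\Lambda^3\le C$. For every
fixed symmetric $H$, with $\bar H=R^{1/2}HR^{1/2}$,
\[
\E|\tr(H(\tilde Q-R))|\le
C\Big(\frac{\|\bar H\|_\HS}{\sqrt n}+\frac{\|\bar H\|_{\tr}}n\Big).
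\]
\end{lemma}

\begin{proof}
\emph{Step 1: the bound on $\Lambda$}. Split the space into the span of the
eigenvectors of $A$ with eigenvalue greater than $1$ and its orthogonal
complement. Write $x=x_1+x_2$ accordingly. The first part has dimension at most
$2\beta$. On the second, $A$ has norm at most $1$ and trace at most $2\beta$. Let
$S_{11},S_{22}$ be the diagonal blocks of $S$, which are independent. Put
$\chi=\|A_{11}^{1/2}S_{11}^{-1}A_{11}^{1/2}\|$, or $\chi=0$ if the first part is
trivial. Then
\[
x^T\Sigma x\le2\|x\|^2+\chi\,x_1^TSx_1
\le2\|x\|^2+2\chi(x^TSx+\|S_{22}\|\|x\|^2).
\]
So $\Lambda\le2+2\chi(1+\|S_{22}\|)$, and \eqref{eq:wishart} gives
$\E\Lambda^3\le C$. For $\theta\in[1,2]$ and $Q=Q(\theta)$ we have
\begin{equation}\label{eq:Q}
Q\le\Lambda R,\qquad Q\Sigma Q\le\Lambda Q\le\Lambda^2R,\qquad
0\le\theta QSQ=Q-Q^2\le Q.
\end{equation}

\emph{Step 2: variance}. Fix $\theta\in[1,2]$. The gradient of $\tr(HQ)$ in $z_j$
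is $-\frac{2\theta}nQHQz_j$. The Gaussian Poincar\'e inequality and \eqref{eq:Q}
give
\begin{equation}\label{eq:var}
\Var\tr(HQ)\le\frac{4\theta}n\E\tr\big(HQAQH(Q-Q^2)\big)
\le\frac8n\E\Lambda^3\,\|\bar H\|_\HS^2.
\end{equation}
For $H=I$, the trace in the middle is at most $\tr(AQ)\le\Lambda\beta$. Hence
$\Var\tr Q\le C$ and $\Var a(\theta)\le C/n^2$.

We have $a(1)\le1$. By concavity,
$\E\tr(I-Q(2))\le\tr(2A(I+2A)^{-1})\le2\beta$, so $\E a(2)\ge1$. Thus there is a
deterministic $\theta_*\in[1,2]$ with $\E a(\theta_*)=1$. Put
$\zeta=|a(\theta_*)-1|$ and $Q_*=Q(\theta_*)$. By the Cauchy-Schwarz inequality,
$\E\Lambda\zeta\le C/n$.

\emph{Step 3: bias}. Gaussian integration by parts gives
\[
\E[z_jz_j^TQ]
=A\,\E\Big[Q-\frac\theta n(z_j^TQz_j)Q-\frac\theta nQz_jz_j^TQ\Big].
\]
Multiply by $\theta/n$, sum over $j$, and use $\theta SQ=I-Q$. This yields
$I-\E Q=A\,\E[a(\theta)Q-\frac\theta n(Q-Q^2)]$, that is,
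\[
R-\E Q=RA\,\E\Big[(a(\theta)-1)Q-\frac\theta n(Q-Q^2)\Big].
\]
The matrix $RA$ is a contraction that commutes with $\Sigma$. By \eqref{eq:Q},
\begin{equation}\label{eq:rbias}
\|\Sigma^{1/2}(R-\E Q_*)\Sigma^{1/2}\|\le\E[\Lambda(\zeta+2/n)]\le C/n.
\end{equation}

\emph{Step 4: the data-driven parameter}. Let $\lambda_1,\dots,\lambda_n$ be the
eigenvalues of $(z_j^Tz_k/n)_{j,k}$. Then
$a(\theta)=\frac1n\sum_j\theta/(1+\theta\lambda_j)$, so
\[
a'(\theta)=\frac1n\sum_j(1+\theta\lambda_j)^{-2}\ge(a(\theta)/\theta)^2.
\]
By definition, $|a(\tilde\theta)-1|\le\zeta$. If $\zeta\le1/2$, then $a\ge1/2$
and $a'\ge1/16$ between $\tilde\theta$ and $\theta_*$, so
$|\tilde\theta-\theta_*|\le32\zeta$. This last inequality is trivial if
$\zeta>1/2$. Since $0\le-\partial_\theta Q=QSQ\le\Lambda R$,
\begin{equation}\label{eq:theta}
\E\|\Sigma^{1/2}(\tilde Q-Q_*)\Sigma^{1/2}\|\le32\,\E\Lambda\zeta\le C/n.
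\end{equation}
Write $\tilde Q-R=(\tilde Q-Q_*)+(Q_*-\E Q_*)+(\E Q_*-R)$ and apply
\eqref{eq:theta}, \eqref{eq:var}, and \eqref{eq:rbias} to the three terms.
\end{proof}

\begin{lemma}\label{lem:slope}
Fix $s$ and suppose that $A_i\le\alpha\Sigma_s$ and $\tr(R_sA_i)\le\beta$ for
$i=0,1$, where $1\le\alpha\le\beta\le n/30$. Let $\tilde u\sim\Nc(u,W/n)$ be
independent of $\tilde Q_s$. Then
\[
\E|\tilde\varphi(s)-g'(s)|\le C\sqrt{\frac{\alpha\beta}n},\qquad
\E|\tilde u^T\tilde Q_s\tilde u-u^TR_su|
\le C\frac{\|u\|^2+\sqrt{\alpha\beta}}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
Lemma \ref{lem:resolvent} applies to $A=A_s$. We have
$\|\bar A_i\|_\HS^2\le\alpha\beta$ and $\|\bar A_i\|_{\tr}\le\beta$, and
$\beta/n\le\sqrt{\alpha\beta/n}$. Taking $H=\Delta$ therefore gives
$\E|\tr(\tilde Q_s\Delta)-g'(s)|\le C\sqrt{\alpha\beta/n}$. Given $S_s$, the
variable $\tilde\varphi(s)$ has mean $\tr(\tilde Q_s\Delta)$ and variance
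$\frac2n\sum_i\tr((\tilde Q_sA_i)^2)\le4\Lambda^2\alpha\beta/n$. This proves the
first bound.

Taking $H=uu^T$ gives $\E|u^T(\tilde Q_s-R_s)u|\le C\|u\|^2/\sqrt n$. For
$e=\tilde u-u$, \eqref{eq:Q} gives $\E e^T\tilde Q_se\le C\beta/n$ and
$\E(e^T\tilde Q_su)^2\le C\alpha\|u\|^2/n$. The second bound follows, since
$\sqrt\alpha\|u\|\le\sqrt{\alpha\beta}+\|u\|^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:paths}}]
By Theorem \ref{thm:gp} and \eqref{eq:effdim}, with probability at least
$1-\delta/2$ we have $|\hat D-D|\le\eps/2$ and $\tr(\hat R_i\hat A_i)\le2\neff$
for $i=0,1$. Fix such an $\X$ and drop the hats from $A_i,u,g,d,q$. We claim that
one repetition satisfies
\begin{equation}\label{eq:onerun}
|\tilde q-q|+|\tilde d-d|\le C\sqrt{V/n}
\quad\text{with probability at least }3/4,
\end{equation}
whenever $n/V$ exceeds an absolute constant. In each use of Lemma
\ref{lem:slope} below, $\beta\le CV$, so the condition $\beta\le n/30$ holds.

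Suppose $\omega\neff\ge L$. By Lemma \ref{lem:calc}(a), Lemma \ref{lem:slope}
applies with $(\alpha,\beta)=(\omega_s,L)$. Hence
$\E|\tilde d-d|\le C\int\sqrt{\omega_sL/n}\,d\pi\le C\sqrt{\omega L/n}$ and
$\E|\tilde q-q|\le C(M+\sqrt{\omega L})/\sqrt n$. Markov's inequality gives
\eqref{eq:onerun}.

Suppose $\omega\neff<L$, so that $\omega=1/(r(1-r))$. At $s=r$, Lemma
\ref{lem:slope} applies with $(\alpha,\beta)=(\omega,2\omega\neff)$ and gives
$\E|\tilde q-q|\le C\sqrt{V/n}$. Now fix $s\in\{0,r,1\}$. As in \eqref{eq:mix},
$\tr(R_sA_s)\le4\neff$. By the bound on $\Lambda$, by \eqref{eq:wishart} applied
to $R_s^{1/2}S'R_s^{1/2}$, and by Markov's inequality, there is an absolute
constant $b\ge4$ such that, with probability at least $0.99$,
\[
\Sigma_s\le b(I+S'),\qquad S'\le b\Sigma_s,\qquad \tr(R_sS')\le b\neff.
\]
On this event, $I+(1-x)S'+xA_s\ge\Sigma_s/b$ for all $x\in[0,1]$. Conditionally
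on $S'$, Lemma \ref{lem:slope} thus applies to the pair $(S',A_s)$ at every $x$,
with $(\alpha,\beta)=(b^2,b^2\neff)$. For this pair the exact slope integrates to
$\log\det\Sigma_s-\log\det(I+S')$. It follows that
$|\tilde g(s)-g(s)|\le C\sqrt{\neff/n}$ with probability at least $0.98$. Hence
$|\tilde d-d|\le C\omega\sqrt{\neff/n}\le C\sqrt{V/n}$ with probability at least
$0.94$, and \eqref{eq:onerun} follows.

By the choice of $n$, each repetition is within $\eps/2$ of $\hat D$ with
probability at least $3/4$. By Hoeffding's inequality, the median is within
$\eps/2$ of $\hat D$ with probability at least $1-\delta/2$. Each repetition uses
at most $Cn$ paths.
\end{proof}

\subsection{Proofs of the lower bounds}

We use Le Cam's two-point method. Suppose that the values of $D$ in two models
differ by at least $3\eps$. An $(\eps,\delta)$-accurate estimator then gives a
test with both error probabilities at most $\delta$. By the Bretagnolle-Huber
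inequality \cite[Lemma 2.6]{Tsy09}, their sum is at least
$\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}$ is the divergence between the two
laws of the data. Hence
\begin{equation}\label{eq:BH}
\mathrm{KL}\ge\log\frac1{4\delta}\ge\frac t3.
\end{equation}

\begin{lemma}\label{lem:bern}
Let $\ell\ge1$, and consider models indexed by
$p\in I_\ell=[\frac1{8\ell},\frac1{4\ell}]$ with $|\partial_pD|\ge a\ell$. Suppose
that the KL divergence between the laws of the data is at most $n$ times that
between the corresponding Bernoulli laws, for a real $n>0$. If $\eps\le a/24$ and
an $(\eps,\delta)$-accurate estimator exists, then $n\ge ca^2\ell t/\eps^2$.
\end{lemma}

\begin{proof}
Take $p=1/(8\ell)$ and $p'=p+3\eps/(a\ell)\in I_\ell$. The Bernoulli divergence
is at most $(p'-p)^2/(p(1-p))\le144\eps^2/(a^2\ell)$. Apply \eqref{eq:BH}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:rkhs-lower}}]
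Let $v=K_x-K_y$ and $\ell=\|v\|^2\ge L$. For $p\in I_\ell$, let $\rho_1$ put
masses $1-p$ and $p$ on $x$ and $y$, and let $\rho_2$ put masses $p$ and $1-p$.
Then $A_0=A_1=p(1-p)v\otimes v$ and $u=(1-2p)v$. For every $r$,
\[
D=\frac{(1-2p)^2\ell}{2(1+\ell p(1-p))}\ge\frac\ell{10},\qquad
-\partial_p\log D\ge\frac{\ell(1-2p)}{1+\ell p(1-p)}\ge\frac{2\ell}5.
\]
Apply Lemma \ref{lem:bern} with $a=\ell/25$ and $n=2m$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:gp-lower}}]
By symmetry assume $r\le1/2$, so that $r\omega\le2$. Put
$P=\min\{L,\omega\neff\}$ and $k=\max\{1,\lfloor P/(2\omega)\rfloor\}$. Then
$k\omega\le L$, $2k\le\neff$, and $k\omega\ge P/4$. It suffices to prove each
bound twice: once with $V$ replaced by $k\omega^2$, and once, when $M\ge1$, with
$V$ replaced by $M^2$. All models below have finite $T$ and kernels of rank at
most $2k$, so B1 and B3 hold.

\emph{A two-point function}. Give $\{0,1\}$ the Bernoulli law with parameter
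$p\in I_\ell$. Let $\phi=(1,\sqrt\ell)/\sqrt2$ and $f=(1,-1)$ be functions on
this space, and put
\[
\psi(p)=\la f,(I+\phi\otimes\phi)^{-1}f\ra
=\min_y\big\{(1-p)(1-y)^2+p(1+y\sqrt\ell)^2+2y^2\big\}.
\]
The minimizer is $y=(1-p-p\sqrt\ell)/(3-p+p\ell)\in[\frac2{13},\frac13]$. Hence
\begin{equation}\label{eq:psi}
\tfrac13\le\psi\le1,\qquad
\psi'=(1+y\sqrt\ell)^2-(1-y)^2\ge y^2\ell\ge\ell/43.
\end{equation}

\emph{Part 1}. We first treat estimators that do not know $\nu$. In the next two
families only $\nu$ depends on $p$, so the data carry no information beyond $\X$.

For the mean term, take $\ell=L$, $T=\{0,1\}$,
$K^1(x,y)=K^2(x,y)=\phi(x)\phi(y)$, $\mu^1=\sqrt Mf$, and $\mu^2=0$. Then
$D=M\psi/2$. Lemma \ref{lem:bern} with $a=M/86$ and $n=m$ gives
$m\ge cLM^2t/\eps^2$.

For the covariance term, take $\ell=\omega$ and zero means. Let $T$ consist of
$k$ copies of $\{0,1\}$, each of total mass $\omega/L$ divided in the proportions
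$1-p$ and $p$. If $k\omega<L$, add one point that carries the remaining mass and
at which both kernels vanish. The kernels vanish between different copies. Within
a copy, let
\[
K^1(x,y)=\frac L\omega\phi(x)\phi(y),\qquad
K^2(x,y)=K^1(x,y)+\frac L2f(x)f(y).
\]
Their diagonals are at most $L$. The rank-one determinant formula gives
$g(s)=g(0)+k\log(1+sb)$, where $b=\omega\psi/2\in[\frac16,\frac\omega2]$. Since
$rb\le1$,
\[
\partial_bd=\frac{kb}{(1+rb)(1+b)}\ge\frac k{14},
\]
and \eqref{eq:psi} gives $\partial_pD\ge ck\omega^2$. A sample point falls in one
of the copies with probability $k\omega/L$. Lemma \ref{lem:bern} with
$a=ck\omega$ and $n=mk\omega/L$ gives $m\ge cLk\omega^2t/\eps^2$.

To allow $\nu$ to be known, replace any of these models $(T,\nu)$ by the uniform
measure on $\{1,\dots,h\}$. Give its points hidden i.i.d.\ labels with law $\nu$,
and evaluate kernels and means at the labels. Assumptions B1--B3 still hold. The
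new divergence is that of the empirical law of the labels, so it tends to $D$ in
probability as $h\to\infty$. The $m$ sample points are distinct with probability
at least $1-m^2/h$. On that event their labels are i.i.d.\ with law $\nu$ and
independent of the points. An accurate estimator for the new models thus gives a
test between the two original models with error probabilities at most
$\delta+o(1)$. Letting $h\to\infty$ recovers \eqref{eq:BH}.

\emph{Part 2}. For $\theta\in[\frac14,\frac12]$ we have
$\mathrm{KL}(\Nc(0,\theta)\|\Nc(0,\frac14))\le4(\theta-\frac14)^2$.

Let $\nu$ be uniform on $T=\{1,\dots,k\}$. Take zero means,
$K^1(x,y)=k\theta\mathbf 1_{x=y}$, and $K^2(x,y)=k\omega\mathbf 1_{x=y}$. Then
$A_0=\theta I_k$ and $A_1=\omega I_k$. By Lemma \ref{lem:calc}(c),
\[
|\partial_\theta D|
=\frac{k(\omega-\theta)}{2(1+\theta)(1+(1-r)\theta+r\omega)}
\ge\frac{k\omega}{21}.
\]
Compare $\theta=\frac14$ with $\theta=\frac14+63\eps/(k\omega)$. The divergence
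between the laws of the complete paths is at most $CN\eps^2/(k\omega^2)$. By
\eqref{eq:BH}, $N\ge ck\omega^2t/\eps^2$.

Finally, let $T$ be a single point, with $K^1=K^2=\theta$, $\mu^1=\sqrt M$, and
$\mu^2=0$. Then $D=M/(2(1+\theta))$ and $|\partial_\theta D|\ge M/5$. Comparing
$\theta=\frac14$ with $\theta=\frac14+15\eps/M$ gives $N\ge cM^2t/\eps^2$.
\end{proof}

\end{document}
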